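# Optimal Subsampling Bounds for Clustering and Constraint Satisfaction via Predictive Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldreich, Goldwasser and Ron (1998) showed that the optimal cost of a dense labeling problem can be estimated from a random subsample, even though the sampled points may be labeled freely. We determine how large the subsample must be when the optimal cost is small. For $q$ labels and a loss of fixed arity, every labeling of $m$ random points extends to the whole population, and its expected cost grows only by a factor $1+\gamma$ and an additive term $O(\log^2 q\,\log(2/\gamma)/(\gamma m))$. With matching lower bounds, this shows that the sample complexity of testing satisfiability is $\Theta(\log^2 q/\varepsilon)$, and that the same holds for $q$-colorability when $\varepsilon$ is small. The best previous bounds were $\widetilde O(q/\varepsilon)$ and $\Omega(1/\varepsilon)$. We also prove a conjecture of Bogdanov and Li on the distance to bipartiteness, and obtain fast rates for correlation clustering and ranking. The analysis rests on a generalization bound that charges a random sketch only for the information it shares with a second copy of itself.

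## 1 Introduction

We consider learning problems in which every data point receives a label and the loss is paid by groups of points. Let $\mu$ be a distribution on a finite set $\mathcal X$, let $[q]$ be a set of $q\ge2$ labels, and let $\ell:(\mathcal X\times[q])^r\to[0,1]$ be a symmetric loss of arity $r\ge2$. The *cost* of a labeling $\sigma:\mathcal X\to[q]$ is
$$L(\sigma)=\mathbb E\,\ell\big((X_1,\sigma(X_1)),\dots,(X_r,\sigma(X_r))\big),$$
where the $X_i$ are drawn independently from $\mu$. We allow randomized labelings, for which the $r$ labels are drawn independently, and write $V=\min_\sigma L(\sigma)$. Given an i.i.d. sample $S=(X_1,\dots,X_m)$ with $m\ge r$ and labels $Y\in[q]^m$, the *training cost* $\widehat L(Y)$ is the average loss over all $r$-subsets of the labeled sample. Its minimum over $Y$ is denoted by $\widehat V$. Clustering from pairwise similarities, ranking, graph coloring and constraint satisfaction all have this form.

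There is no hypothesis class here. All $q^m$ labelings of the sample compete, so guarantees for classes of limited capacity (Clémençon et al., 2008; Bubeck and von Luxburg, 2009) do not apply. Still, the overfitting gap $V-\mathbb E\widehat V\ge0$ is small. Following Goldreich et al. (1998), the works of Alon et al. (2003), Rudelson and Vershynin (2007) and Mathieu and Schudy (2008) bounded it by about $m^{-1/4}$. Recently, Bender and Krauthgamer (2026) for Max-Cut, and Bei and Wu (2026) for all fixed $q$ and $r$, reached the optimal additive accuracy
$$|V-\widehat V|=O\big(1/\sqrt m\big)\tag{1}$$
with constant probability; see also He (2026). To tell a perfect clustering from one of cost $\varepsilon$, this bound asks for order $1/\varepsilon^2$ points.

In this paper we prove the corresponding fast rate. For fixed $r$ and every $\gamma\in(0,1]$,
$$V\le(1+\gamma)\,\mathbb E\widehat V+O\left(\frac{\log^2q\,\log(2/\gamma)}{\gamma m}\right).\tag{2}$$
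The last term has no logarithm of $m$, and it is optimal apart from the factor $\log(2/\gamma)$. The main consequences are these:

- Testing satisfiability of dense constraint systems of fixed arity takes $\Theta(\log^2q/\varepsilon)$ sampled variables.
- Testing $q$-colorability takes $\Theta(\log^2q/\varepsilon)$ sampled vertices for $\varepsilon\le c/(q\log q)^2$. In particular, bipartiteness takes $\Theta(1/\varepsilon)$.
- If a graph is $\varepsilon$-far from bipartite, then $O(1/\varepsilon)$ random vertices induce a graph that is $\varepsilon/2$-far from bipartite. This proves the conjecture of Bogdanov and Li (2010), without the logarithmic factors that it allows.
- The optimal cost $V$ of weighted correlation clustering or ranking is determined within a factor $1\pm\gamma$ by $\widetilde O(1/(\gamma^2V))$ points.

The case $\widehat V=0$ has a long history. Alon and Krivelevich (2002) proved that $\widetilde O(1/\varepsilon)$ vertices suffice for bipartiteness, that $O(q\log q/\varepsilon^2)$ suffice for $q$-colorability, and that $\Omega(1/\varepsilon)$ are needed. For satisfiability with fixed $q$ and $r$, Alon and Shapira (2003) obtained $O(1/\varepsilon^2)$, and Sohler (2012) improved this to $q^{O(r)}\widetilde O(1/\varepsilon)$. The strongest results known to us are due to Blais and Seth (2023, 2024), who used the container method to get $\widetilde O(q/\varepsilon)$ for colorability and $\widetilde O(qr^3/\varepsilon)$ for satisfiability. This left open both the dependence on $q$ and the need for logarithms of $1/\varepsilon$. A polylogarithmic dependence on $q$ was available only with a large power of $1/\varepsilon$ (Barak et al., 2011; Aaronson et al., 2014). Those bounds are sometimes stated with a single factor $\log q$; our lower bound shows that two are needed.

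Our proof extends the labels of the sample greedily, in the tradition of Goldreich et al. (1998) and Mathieu and Schudy (2008), using the update of Frank and Wolfe (1956). The cost of each step is a generalization error. We bound it in the conditional mutual information framework of Steinke and Zakynthinou (2020), by chaining (Asadi et al., 2018) over random sketches of Maurey's type (Pisier, 1981; Schapire et al., 1998). Used directly, these tools lose a logarithm of $m$, because every scale is charged the full information budget. The new step is to replace each sketch by a draw from its posterior predictive distribution. This costs a factor of three in accuracy and reduces the charge to the *predictive information* of Bialek et al. (2001). The charges then telescope over the scales, much as entropies do in correlation rounding (Raghavendra and Tan, 2012).

## 2 Preliminaries

Logarithms are natural unless indicated, and $C,c>0$ denote universal constants. We write $\nu f$ for the mean of $f$ under $\nu$, and $\widehat\mu$ for the empirical distribution of $S$. For a distribution $\pi$ on $\mathcal X\times[q]$, let $L(\pi)$ be the mean of $\ell$ under $\pi^{\otimes r}$. If $\pi_\sigma$ is the law of $(X,\sigma(X))$ with $X\sim\mu$, then $L(\sigma)=L(\pi_\sigma)$.

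We call an instance *dense* if $\mu$ is uniform on $N\ge m$ points and $\ell$ vanishes on tuples that repeat a point. The cost is then affine in the label distribution of each point, so some deterministic labeling is optimal.

For dense instances, lower bounds on $\mathbb E\widehat V$ carry over to sampling without replacement. To see this, draw a uniform $m$-subset of $\mathcal X$ and, independently, the pattern of repetitions of an i.i.d. sample. Filling the pattern with distinct random elements of the subset gives an i.i.d. sample. Label it by an optimal labeling of the subset. Each $r$-tuple either repeats a point and has loss zero, or is uniform among the $r$-subsets of the subset. Hence $\mathbb E\widehat V$ is no larger with replacement than without.

We generate $S$ from a *supersample* $\widetilde S=(X_i^+,X_i^-)_{i\le m}$ of $2m$ i.i.d. points and independent uniform signs $\xi\in\{\pm1\}^m$, by setting $X_i=X_i^{-\xi_i}$. For $g:\mathcal X\to\mathbb R$, put
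$$\langle\xi,g\rangle=\sum_{i=1}^m\xi_i\big(g(X_i^+)-g(X_i^-)\big),\qquad |g|_1=\sum_{i=1}^m\big(|g(X_i^+)|+|g(X_i^-)|\big).$$
If $g\ge0$ depends only on $S$, then
$$\mathbb E\langle\xi,g\rangle=m\,\mathbb E(\mu-\widehat\mu)g,\qquad\mathbb E|g|_1=m\,\mathbb E(\mu+\widehat\mu)g.\tag{3}$$
For fixed $\widetilde S$, fixed $g$ and $\lambda>0$, the inequality $\cosh t\le e^{t^2/2}$ gives $\mathbb E\exp(\lambda\langle\xi,g\rangle-\lambda^2|g^2|_1)\le1$. As in Xu and Raginsky (2017), the Donsker–Varadhan formula then shows that any function $g_Z$ determined by a random variable $Z$ satisfies
$$\mathbb E\langle\xi,g_Z\rangle\le\frac{I(\xi;Z)}{\lambda}+\lambda\,\mathbb E|g_Z^2|_1.\tag{4}$$
We also use that $I(\xi;Z,Z')\le I(\xi;Z)+I(\xi;Z')$ when $Z$ and $Z'$ are independent given $\xi$.

## 3 Main result and proof

Given labels $Y$ and $\gamma\in(0,1]$, let $\pi_m$ be the empirical distribution of the pairs $(X_i,Y_i)$. For $n\ge m$, define
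$$W_n=\pi_n^{\otimes(r-1)},\qquad\sigma_n(x)\in\arg\min_{y}\mathbb E_{\omega\sim W_n}\ell\big((x,y),\omega\big),\qquad\pi_{n+1}=\frac{n\pi_n+\pi_{\sigma_n}}{n+1}.$$
Let $n_*=\lceil8rm/\gamma\rceil$. The *greedy extension* $\bar\sigma$ labels $x$ by $\sigma_n(x)$, with $n$ uniform in $\{m,\dots,n_*-1\}$. Our main result says that it is almost as good on the population as $Y$ is on the sample.

**Theorem 1.** *Let $Y$ be chosen from $S$ by any algorithm. Then*
$$\mathbb EL(\bar\sigma)\le(1+\gamma)\,\mathbb E\widehat L(Y)+\frac{Cr^3\log^2q\,\log(2r/\gamma)}{\gamma m}.$$
*In particular, the inequality holds with $V$ on the left and $\widehat V$ in place of $\widehat L(Y)$.*

By conditioning on its internal randomness, we may assume that the algorithm is deterministic. The proof follows the cost $L(\pi_n)$ and expresses its increments through functions of the form
$$\psi_w(x)=\min_{y\in[q]}\mathbb E_{\omega\sim w}\,a(x,y,\omega).$$
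Here $\Omega$ is a finite set, $w$ is a distribution on $\Omega$, and $a$ takes values in $[0,1]$. For Theorem 1 we take $\Omega=(\mathcal X\times[q])^{r-1}$ and $a(x,y,\omega)=\ell((x,y),\omega)$.

The $\mathcal X$-marginal of $\pi_n$ is $\nu_n=\frac mn\widehat\mu+(1-\frac mn)\mu$. No label does better than the minimizing one, so
$$L(\pi_n)\ge\nu_n\psi_{W_n}.\tag{5}$$
By the symmetry of $\ell$, the polynomial $\tau\mapsto L((1-\tau)\pi_n+\tau\pi_{\sigma_n})$ has derivative $r(\mu\psi_{W_n}-L(\pi_n))$ at zero. Its second derivative on $[0,1]$ is at most $2r^2$. Evaluating it at $\tau=1/(n+1)$ and using (5) gives
$$L(\pi_{n+1})\le L(\pi_n)+\frac{rm}{n(n+1)}(\mu-\widehat\mu)\psi_{W_n}+\frac{r^2}{(n+1)^2}.\tag{6}$$
The middle term is the generalization error of a data-dependent function. It is controlled by the following key result, which holds for any $\Omega$ and $a$.

**Theorem 2.** *Let $W$ be a distribution on $\Omega$ that depends on $S$. Let $\omega$ be a single draw from $W$, and put $H=I(\xi;\omega\mid\widetilde S)$. For every $\alpha\in(0,1]$,*
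$$\mathbb E(\mu-\widehat\mu)\psi_W\le\alpha\,\mathbb E\,\widehat\mu\psi_W+\frac{CH\log q\,\log(2/\alpha)}{\alpha m}.$$

To prepare the proof, fix $\widetilde S$, so that $W$ is a function of $\xi$. For $j\ge0$, let the sketches $U_j$ and $U_j'$ each consist of $2^j$ draws from $W$, all independent given $\xi$. Let $Z_j$ be drawn, with fresh randomness, from the conditional law of $U_j'$ given $U_j$. Then $\xi\to U_j\to Z_j$ is a Markov chain, $(U_j,Z_j)$ has the law of $(U_j,U_j')$, and the $Z_j$ are independent given $\xi$.

**Lemma 3.** *The resampled sketches satisfy*
$$\sum_{j\ge0}2^{-j}I(\xi;Z_j)\le2I(\xi;\omega).$$
*Moreover, for all real functions $f,g$ and all $p\ge1$,*
$$\|g(Z_j)-f(\xi)\|_{L_p}\le3\,\|g(U_j)-f(\xi)\|_{L_p}.$$

*Proof.* Put $J_j=I(\xi;U_j)$. The chain rule and conditional independence give
$$J_{j+1}=I(\xi;U_j,U_j')=2J_j-I(U_j;U_j').$$
By data processing, $I(\xi;Z_j)\le I(U_j;Z_j)=I(U_j;U_j')$. Therefore
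$$2^{-j}I(\xi;Z_j)\le2\big(2^{-j}J_j-2^{-j-1}J_{j+1}\big),$$
and the sum telescopes to at most $2J_0=2I(\xi;\omega)$.

For the second claim, we have
$$\|g(Z_j)-g(U_j)\|_{L_p}=\|g(U_j')-g(U_j)\|_{L_p}\le2\|g(U_j)-f(\xi)\|_{L_p},$$
because $(\xi,U_j')$ and $(\xi,U_j)$ have the same law. The triangle inequality finishes the proof. ∎

Thus accuracy only has to be checked for ordinary sketches. From a tuple $u=(\omega_1,\dots,\omega_k)$, we estimate $\psi_w(x)$ by
$$e_u(x)=\Big(\min_y\frac1k\sum_{t=1}^ka(x,y,\omega_t)-\frac1k\Big)_+.$$
Subtracting $1/k$ prevents a single draw from producing a positive estimate. For a parameter $M\ge1$, set
$$\theta=7+4\log q,\qquad s_j=\theta2^{-j},\qquad T_j(z)=\min(z,Ms_j),\qquad G_j=T_j-T_{j+1}.$$
The functions $G_j$ cut a number into layers: $\sum_{j\ge0}G_j(z)=z$ for $z\in[0,1]$. The next lemma is proved in Appendix A.1.

**Lemma 4.** *Fix $w$ and $x$, and write $\psi=\psi_w(x)$. Let $e_j=e_u(x)$, where $u$ consists of $2^j$ independent draws from $w$. Then*
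$$\sum_{j\ge0}\mathbb E|G_j(e_j)-G_j(\psi)|\le\frac{10\psi}{\sqrt M},$$
$$\sum_{j\ge1}\frac1{s_j}\sum_{i\in\{j-1,j\}}\mathbb E\big(T_j(e_i)-T_j(\psi)\big)^2\le4(\log_2M+5)\,\psi.$$

*Proof of Theorem 2.* Keep $\widetilde S$ fixed. For $j\ge1$, define the function $\Delta_j=T_j(e_{Z_j})-T_j(e_{Z_{j-1}})$ on $\mathcal X$. Since $e_{Z_0}=0$ and $0\le T_j\le Ms_j$, summation by parts gives
$$\sum_{j\ge0}G_j(e_{Z_j})=\sum_{j\ge1}\Delta_j,$$
with uniform convergence. At each point of the supersample, apply Lemma 4 to the sketches $U_j$, conditionally on $\xi$. Then average over $\xi$ and pass to the $Z_j$ by Lemma 3, with $p=1$ and $p=2$. Using $(b+b')^2\le2b^2+2b'^2$ in the second case, we obtain
$$\mathbb E\Big|\psi_W-\sum_{j\ge1}\Delta_j\Big|_1\le\frac{30}{\sqrt M}\,\mathbb E|\psi_W|_1,\qquad\sum_{j\ge1}\frac{\mathbb E|\Delta_j^2|_1}{s_j}\le72(\log_2M+5)\,\mathbb E|\psi_W|_1.$$

Now apply (4) to each $\Delta_j$, with $Z=(Z_{j-1},Z_j)$ and $\lambda=\eta/s_j$ for some $\eta>0$. By Lemma 3, the information terms add up to at most
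$$\frac1\eta\sum_{j\ge1}s_j\big(I(\xi;Z_{j-1})+I(\xi;Z_j)\big)\le\frac{3\theta}{2\eta}\sum_{j\ge0}2^{-j}I(\xi;Z_j)\le\frac{3\theta I(\xi;\omega)}\eta.$$
Combining these bounds and averaging over $\widetilde S$ yields
$$\mathbb E\langle\xi,\psi_W\rangle\le\frac{3\theta H}\eta+\Big(72\eta(\log_2M+5)+\frac{30}{\sqrt M}\Big)\mathbb E|\psi_W|_1.$$
Choose $M=(180/\alpha)^2$ and $\eta=\alpha/(432(\log_2M+5))$, so that the factor in parentheses equals $\alpha/3$. By (3), the quantity $d=\mathbb E(\mu-\widehat\mu)\psi_W$ satisfies
$$d\le\frac{3\theta H}{\eta m}+\frac\alpha3\big(d+2\,\mathbb E\,\widehat\mu\psi_W\big).$$
Since $\alpha\le1$, this gives $d\le\alpha\,\mathbb E\,\widehat\mu\psi_W+9\theta H/(2\eta m)$. ∎

We can now complete the proof of Theorem 1. Let $\widetilde\mu$ be the empirical distribution of the supersample, and define
$$Q_n(x,y)=\frac1q\Big(\frac mn\widetilde\mu(x)+\Big(1-\frac mn\Big)\mu(x)\Big).$$
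This distribution depends only on $\widetilde S$, and $\pi_n\le2qQ_n$ because $\widehat\mu\le2\widetilde\mu$. For $W=W_n$, it follows that
$$H\le\mathbb E\,\mathrm{KL}\big(W_n\,\|\,Q_n^{\otimes(r-1)}\big)\le r\log(2q).$$

Put $\alpha=\gamma/(4r)$, $v_n=\mathbb EL(\pi_n)$ and $B=Cr\log(2q)\log q\,\log(2/\alpha)/(\alpha m)$. We claim that
$$\mathbb E(\mu-\widehat\mu)\psi_{W_n}\le\alpha v_n+B.$$
This is clear if the left side is negative. Otherwise (5) gives $\mathbb E\,\widehat\mu\psi_{W_n}\le\mathbb E\,\nu_n\psi_{W_n}\le v_n$, and the claim follows from Theorem 2.

With $c_n=m/(n(n+1))$, inequality (6) now becomes
$$v_{n+1}\le(1+r\alpha c_n)v_n+rc_nB+\frac{r^2}{(n+1)^2}.$$
We have $\sum_{n\ge m}c_n=1$ and $\sum_{n\ge m}(n+1)^{-2}\le1/m$. Also $v_m\le\mathbb E\widehat L(Y)+r^2/m$, since $r$ uniform indices in $[m]$ contain a repetition with probability at most $r^2/m$. Hence
$$v_{n_*}\le e^{\gamma/4}\Big(\mathbb E\widehat L(Y)+rB+\frac{2r^2}m\Big).$$
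Finally, $\pi_{n_*}\ge(1-m/n_*)\pi_{\bar\sigma}$ and $\ell\ge0$, so
$$L(\bar\sigma)\le(1-m/n_*)^{-r}L(\pi_{n_*})\le e^{\gamma/4}L(\pi_{n_*}).$$
As $e^{\gamma/2}\le1+\gamma$, Theorem 1 follows. ∎

## 4 Applications

We now derive the consequences listed in the introduction. For dense instances, the upper bounds hold for sampling both with and without replacement.

### 4.1 Estimating the optimal cost

**Corollary 5.** *Let $\gamma,\varepsilon\in(0,1]$ and*
$$m\ge\frac{Cr^3\log^2q\,\log(2r/\gamma)}{\gamma^2\varepsilon}.$$
*Then $|\widehat V-V|\le\gamma\max(V,\varepsilon)$ with probability at least $9/10$.*

*Proof.* Put $v=\max(V,\varepsilon)$. Let $\widehat L^*\ge\widehat V$ be the training cost of the labels assigned by an optimal population labeling. Under either sampling scheme, $V\le\mathbb E\widehat L^*\le V+r^2/m$.

We also have $\operatorname{Var}\widehat L^*\le(r^2/m)\,\mathbb E\widehat L^*$. Indeed, each $r$-subset of the sample meets at most a fraction $r^2/m$ of all such subsets, which bounds the contribution of overlapping pairs. With replacement, disjoint sets of indices are independent. Without replacement, the events that two disjoint subsets of $\mathcal X$ are sampled are negatively correlated.

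For $C$ large, Chebyshev's inequality gives $|\widehat L^*-V|\le\gamma v/2$ with probability at least $19/20$. Theorem 1 with $\gamma/100$ in place of $\gamma$ gives $\mathbb E[\widehat L^*-\widehat V]\le\gamma v/40$. By Markov's inequality, $\widehat L^*-\widehat V\le\gamma v/2$ with probability at least $19/20$. ∎

For fixed $q$, $r$ and $\gamma$, this uses order $1/\varepsilon$ points where (1) uses order $1/\varepsilon^2$. The following result, proved in Appendix A.2, shows that (2) cannot be improved by more than the factor $\log(2/\gamma)$.

**Proposition 6.** *Let $D=\lfloor\log_2q\rfloor$, $\gamma\le1/4$ and $m\ge D^2/(8\gamma^2)$. There is an instance with $r=2$ for which*
$$V\ge(1+\gamma)\,\mathbb E\widehat V+\frac{D^2}{64\gamma m}.$$

### 4.2 Satisfiability and colorability

A dense instance with $\ell\in\{0,1\}$ is a system of constraints, and it is called *$\varepsilon$-far* from satisfiable if $V\ge\varepsilon$. Graph $q$-colorability is the case where $r=2$ and $\ell$ indicates a monochromatic edge. The *sample complexity* $m^*(\varepsilon)$ is the least $m$ such that, in every $\varepsilon$-far instance, $m$ random variables induce an unsatisfiable system with probability at least $2/3$. A tester with one-sided error that sees only the induced system needs exactly this many variables, since it must accept whenever that system is satisfiable.

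**Theorem 7.** *For all $q,r\ge2$, the following hold.*

*(a) For satisfiability, $m^*(\varepsilon)\le Cr^3\log(2r)\log^2q/\varepsilon$.*

*(b) For satisfiability and $\varepsilon\le1/10$, $m^*(\varepsilon)\ge c\log^2q/\varepsilon$.*

*(c) For $q$-colorability and $\varepsilon\le c/(q\log q)^2$, $m^*(\varepsilon)=\Theta(\log^2q/\varepsilon)$.*

The upper bounds are Corollary 5 with $\gamma=1/2$. The lower bounds are proved in Appendices A.2 and A.3. Compared with the bounds of Blais and Seth (2023, 2024), the dependence on $q$ is exponentially smaller and the logarithms of $1/\varepsilon$ are gone.

### 4.3 The distance to bipartiteness

Corollary 5 also shows that the sample remains far from colorable.

**Corollary 8.** *If a graph is $\varepsilon$-far from $q$-colorable and $m\ge C\log^2q/\varepsilon$, then $\widehat V\ge\varepsilon/2$ with probability at least $9/10$.*

For $q=2$, Bogdanov and Li (2010) conjectured this with $\widetilde O(1/\varepsilon)$ vertices and distance $\widetilde\Omega(\varepsilon)$. They proved it for almost regular graphs, after Gonen and Ron (2010) had treated degrees of order at most $\varepsilon N$. They also showed that the conjecture yields an adaptive one-sided tester for bipartiteness with $O(\varepsilon^{-\kappa})$ edge queries, for a constant $\kappa<2$. Nonadaptive testers need $\Omega(\varepsilon^{-2})$ queries (Bogdanov and Trevisan, 2004). Their conclusion that adaptivity helps in testing bipartiteness therefore holds unconditionally.

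For fixed $\gamma$, Corollary 5 also distinguishes distance $\varepsilon$ from distance $(1+\gamma)\varepsilon$ with $O(1/\varepsilon^2)$ nonadaptive queries. Ghosh et al. (2022) used $\widetilde O(1/\varepsilon^3)$ queries and required a ratio larger than two.

### 4.4 Correlation clustering and ranking

In weighted correlation clustering (Bansal et al., 2004), each pair of distinct points has one penalty in $[0,1]$ for being separated and another for being placed together. The number of clusters is unrestricted. In weighted ranking, each pair has a penalty in $[0,1]$ for each of its two orders.

**Corollary 9.** *For both problems, the population and sample optima satisfy*
$$V\le(1+\gamma)\,\mathbb E\widehat V+\frac{C\log^2m\,\log(2/\gamma)}{\gamma m}.$$

*Proof.* Apply Theorem 1 with $q=m$, reading labels as cluster names or as ranks. A tie in rank is charged the average of the two penalties, which is the expected cost of breaking ties at random. Every clustering or ranking of the sample can be written with $m$ labels. On the population, the restriction to $m$ labels can only increase the optimum. ∎

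The proof of Corollary 5 then gives error $\gamma\max(V,\varepsilon)$ from $\widetilde O(1/(\gamma^2\varepsilon))$ points. For comparison, pivoting methods for the unweighted complete case reach cost $3V+\varepsilon$ with $O(1/\varepsilon)$ queries per point (Bonchi et al., 2013; Bressan et al., 2019). Those methods are efficient, whereas computing $\widehat V$ may take time exponential in $m$. Theorem 1 does, however, apply to any approximation algorithm run on the sample.

## 5 Conclusion

Several questions remain open.

**Accuracy and arity.** We do not know whether the factor $\log(2/\gamma)$ in (2) is needed. When $q$ is fixed and $V$ is of constant order, (1) shows that it is not. Our lower bounds do not address the dependence on $r$.

**High-probability bounds.** Taking a median over independent samples boosts the confidence in Corollary 5 to $1-\delta$, at the price of a factor $\log(1/\delta)$ in the sample size. It would be interesting to have $\log(1/\delta)$ added to $\log^2q$ instead.

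**Learning from the sample alone.** The greedy extension uses $\mu$, which in subsampling applications is the full data set. We have not shown that the same rate is attainable by a rule that labels a new point using only its interactions with $S$.

**Colorability at larger distances.** The upper bound $O(\log^2q/\varepsilon)$ holds for all $\varepsilon$, but our matching construction needs $\varepsilon\le c/(q\log q)^2$. The exact answer between this value and $1/q$ is open.

## Appendix A. Omitted proofs

### A.1 The proof of Lemma 4

If $\psi=0$, then every $e_j$ vanishes almost surely, so assume $\psi>0$. Put $\delta_j=|e_j-\psi|$. We first show that
$$\mathbb E\delta_j^2\le\min(2\psi^2,\ \psi s_j).\tag{7}$$

Let $k=2^j$, let $y^*$ attain the minimum in $\psi$, and set $a_t=a(x,y^*,\omega_t)$ and $A=\sum_ta_t$. Since $\sum_ta_t^2\le A$,
$$(ke_j)^2\le(A-1)_+^2\le(A^2-A)_+\le\sum_{t\ne t'}a_ta_{t'}.$$
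Thus $\mathbb Ee_j^2\le\psi^2$. As $\delta_j^2\le e_j^2+\psi^2$, the first bound in (7) follows.

For the second, note that $\mathbb E(e_j-\psi)_+^2\le\operatorname{Var}(A/k)\le\psi/k$. Let $\widehat\psi$ be the smallest of the $q$ empirical means. Consider a label with true mean $h\ge\psi$, and let $0<z\le\psi$. By the Chernoff bound, its empirical mean is at most $\psi-z$ with probability at most
$$\exp\Big(-\frac{k(h-\psi+z)^2}{2h}\Big)\le\exp\Big(-\frac{kz^2}{2\psi}\Big),$$
because $(h-\psi+z)^2/h$ increases with $h$. A union bound gives
$$\mathbb E(\psi-\widehat\psi)_+^2\le\int_0^\infty\min\big(1,qe^{-kt/(2\psi)}\big)\,dt=\frac{2\psi(1+\log q)}k.$$
Moreover, $(\psi-e_j)_+\le(\psi-\widehat\psi)_++\min(\psi,1/k)$ and $\min(\psi,1/k)^2\le\psi/k$. Altogether,
$$\mathbb E\delta_j^2\le\big(1+4(1+\log q)+2\big)\frac\psi k=\psi s_j,$$
which proves (7).

Write $b_j=Ms_j$. The function $G_j$ is 1-Lipschitz and vanishes on $[0,b_j/2]$. By (7), the indices with $b_j\le4\psi$ contribute at most
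$$\sum_{j:\,b_j\le4\psi}\sqrt{\psi b_j/M}\le\frac{7\psi}{\sqrt M}$$
to the first sum of the lemma. If $b_j>4\psi$, then $G_j(\psi)=0$ and
$$G_j(e_j)\le(\delta_j-b_j/4)_+\le\delta_j^2/b_j.$$
The geometric mean of the two bounds in (7) gives $\mathbb E\delta_j^2/b_j\le\sqrt{2\psi^3/(Mb_j)}$. These terms sum to at most $3\psi/\sqrt M$, which proves the first inequality.

For the second inequality, we use
$$|T_j(z)-T_j(\psi)|\le|z-\psi|\min(1,b_j/\psi)\qquad\text{for }z\ge0.$$
The only case that needs checking is $z<b_j<\psi$, where $(b_j-z)/(\psi-z)\le b_j/\psi$. Since $s_{j-1}=2s_j$, it follows from (7) that for $i\in\{j-1,j\}$,
$$\frac1{s_j}\mathbb E\big(T_j(e_i)-T_j(\psi)\big)^2\le2\psi\,\min(1,\psi/s_j)\,\min(1,b_j/\psi)^2.$$
The product of the two minima sums to at most $2$ over the indices with $s_j\ge\psi$, and to at most $4/3$ over those with $b_j\le\psi$. At most $\log_2M+1$ indices remain, and each contributes at most one. Summing over $j$ and the two values of $i$ finishes the proof. ∎

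### A.2 The proofs of Theorem 7(b) and Proposition 6

Here and in Appendix A.3, we build instances with $r=2$, nonuniform $\mu$, and no loss on pairs $(x,x)$. Deterministic labelings are therefore optimal. If the masses are rational, replacing each point by a proportional number of copies gives a dense instance with the same $V$. As the number of copies grows, sampling without replacement converges in law to i.i.d. sampling, so it suffices to study the latter.

Let $D=\lfloor\log_2q\rfloor$ and take the labels to be the vectors of $\mathbb F_2^D$, with surplus labels duplicating existing ones. Fix a nonempty set $\mathcal G\subseteq\mathbb F_2^D$ and a number $p\le1/2$. There are three kinds of points:

- *Columns* $z\in\mathbb F_2^D$ share mass $1/2$ equally.
- *Equations* $(i,g,b)\in[D]\times\mathcal G\times\mathbb F_2$ share mass $p$ equally.
- One dummy point carries the remaining mass.

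An equation $(i,g,b)$ with label $u$ and a column $z$ with label $v$ have loss zero if $g\cdot u=b$ and $u\cdot z=v_i$. Otherwise their loss is one. All other pairs have loss zero.

Fix a labeling, and consider the two equations $(i,g,0)$ and $(i,g,1)$, with labels $u$ and $u'$. If one of these labels violates its own equation, it conflicts with every column. Otherwise $u\ne u'$, so $u\cdot z\ne u'\cdot z$ for half of the columns, and each such column conflicts with one of the two. Thus at least a quarter of the equation–column pairs conflict, and
$$V\ge p/4.$$

**Theorem 7(b).** Take $\mathcal G=\mathbb F_2^D$, a rational $p\in(4\varepsilon,5\varepsilon]$, and $m\le D^2/(4p)$. The number $K_i$ of sampled equations with first coordinate $i$ is binomial with parameters $m$ and $p/D$. These equations are inconsistent only if the pairs $(g,b)$ in some nonempty subset sum to $(0,1)$. The probability that this happens for some $i$ is at most
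$$D\,2^{-D-1}\,\mathbb E2^{K_1}\le D\,2^{-D-1}e^{D/4}<\tfrac12.$$
Otherwise, choose a matrix $A\in\mathbb F_2^{D\times D}$ whose $i$-th row solves the $i$-th system. Label each sampled equation by its row and each column $z$ by $Az$. This satisfies the sample, so $m^*(\varepsilon)\ge D^2/(20\varepsilon)$.

For $r>2$, declare a tuple of distinct variables violated when one of its pairs is. This preserves satisfiability of the sample, and $V\ge\varepsilon$ still holds once the number of copies is large. ∎

**Proposition 6.** Let $\mathcal G$ be the standard basis and $p=D^2/(16\gamma^2m)\le1/2$. An equation is now a vote $b$ for one entry of a $D\times D$ matrix. Let $A_{il}$ be the majority of the sampled votes for entry $(i,l)$, with ties broken by a fair coin. Label column $z$ by $Az$. Label a vote $b$ for $(i,l)$ by row $i$ of $A$, with its $l$-th bit set to $b$. This vote conflicts with $z$ exactly when $b\ne A_{il}$ and $z_l=1$.

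By Khintchine's inequality, a sum of $n$ uniform signs has mean absolute value at least $\sqrt{n/2}$. Hence a given one of $n$ uniform votes loses with probability at most $\frac12(1-(2n)^{-1/2})$.

Condition on $X_1$ being a vote and $X_2$ being a column. The expected number of votes for the entry of $X_1$ is at most $1+mp/D^2\le1/(8\gamma^2)$. By Jensen's inequality, $X_1$ loses with probability at most $(1-2\gamma)/2$. Therefore
$$\mathbb E\widehat V\le2\cdot p\cdot\frac12\cdot\frac12\cdot\frac{1-2\gamma}2=\frac p4(1-2\gamma),$$
and $V-(1+\gamma)\mathbb E\widehat V\ge p\gamma/4=D^2/(64\gamma m)$. ∎

### A.3 The lower bound in Theorem 7(c)

For bounded $q$, take a clique with $q$ vertices of mass $1/(2q)$ and one vertex of rational mass in $[q\varepsilon,2q\varepsilon]$. Put the remaining mass on an isolated vertex. Then $V\ge\varepsilon$, and a sample of size $m\le1/(4q\varepsilon)$ misses the light vertex with probability at least $1/2$. We may therefore assume that $q$ is large.

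We use the following fact. A random bipartite graph on $q+q$ vertices, with independent edges of probability at least $q^{-1/2}$, fails to have a perfect matching with probability $O(q^2e^{-\sqrt q/2})$. Indeed, by Hall's theorem, failure requires two sets of total size $q+1$ with no edge between them. A union bound over the size $t$ of the smaller set gives at most $2\sum_{t\ge1}(q^2e^{-\sqrt q/2})^t$.

**The graph.** Put $D=\lfloor\frac12\log_2q\rfloor$ and $K=\lceil32\log q\rceil$, so that $K/D\le50$ for large $q$. Choose a rational $p\in[2^{53}q\varepsilon,2^{54}q\varepsilon]$. The assumption on $\varepsilon$ ensures that $p\le1/2$ and $\varepsilon\le1/(8q^2K^2)$. The construction has four parts:

- The *palette* is a clique on $[q]$, whose vertices have mass $1/(4q)$ each.
- There are $K$ further disjoint $q$-cliques, called *blocks*. Their vertices, called *cells*, have mass $1/(4qK)$ each.
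- There are $qD$ *regions*. Each is a random set containing each cell independently with probability $1/2$.
- For every region $R$ and every *list* $\Lambda\subseteq[q]$, there is a *test* vertex. It is adjacent to the cells in $R$ and to the palette vertices outside $\Lambda$. The tests share mass $p$ equally.

An isolated vertex carries the remaining mass.

**The graph is far from colorable.** Choose one cell from each block, and call a region *light* for this choice if it contains fewer than $K/4$ of the chosen cells. By Hoeffding's inequality, each region is light with probability at most $e^{-K/8}\le q^{-4}$, independently of the others. The probability that some choice has at least $K$ light regions is therefore at most
$$q^K(qD)^Kq^{-4K}\le q^{-K}.$$
Suppose that this event does not occur, and consider any coloring.

If the palette or a block contains a monochromatic edge, the cost is at least $1/(8q^2K^2)\ge\varepsilon$. Otherwise, name the colors after the palette vertices. Each color occupies exactly one cell per block, so it has fewer than $K$ light regions. On average, a region is light for at most $K/D\le50$ colors.

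By Jensen's inequality, for at least a fraction $2^{-50}$ of the tests $(R,\Lambda)$, the list $\Lambda$ contains no color for which $R$ is light. Whatever color such a test receives, it shares it with an adjacent palette vertex or with at least $K/4$ adjacent cells. These neighbors have mass at least $1/(16q)$. The cost is thus at least $2\cdot2^{-50}p/(16q)\ge\varepsilon$.

**The sample is colorable.** Let $m\le qD^2/(32ep)$, a threshold of order $\log^2q/\varepsilon$. The number of sampled tests of a given region is binomial with mean at most $D/(32e)$. It exceeds $D$ with probability at most $32^{-D}=O(q^{-5/2})$. With probability $1-o(1)$, no region has more than $D$ sampled tests.

Given such counts, a color $y$ belongs to all sampled lists of a region $R$ with probability at least $2^{-D}\ge q^{-1/2}$, independently over the pairs $(R,y)$. Split the regions into $D$ fixed groups of size $q$, and apply the matching fact to each group. With probability $1-o(1)$, this assigns to every region $R$ a color $y_R$ that lies in all of its sampled lists. Each color is assigned to exactly $D$ regions.

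This assignment does not depend on which cells the regions contain. Say that a cell *accepts* $y$ if it lies in none of the $D$ regions assigned to $y$. These events have probability $2^{-D}$ and are independent over cells and colors. By the matching fact again, with probability $1-o(1)$ every block has a proper coloring in which all cells accept their colors.

Give palette vertex $y$ the color $y$, and give each sampled test of $R$ the color $y_R$. This colors the sample properly. Averaging over the random regions, we find a graph with $V\ge\varepsilon$ whose sample is $q$-colorable with probability greater than $1/2$. ∎
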